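# Retraining Des-q decision trees in time polynomial in the depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Des-q, due to Kumar et al., is a quantum algorithm for retraining decision trees whose nodes are split by supervised $k$-means clustering. Beyond loading the new data, its cost is polylogarithmic in the number of examples. However, it grows as $k^{2D+1/2}/(\epsilon_1^2\epsilon_2)$ with the depth $D$, the assignment error $\epsilon_1$ and the centroid error $\epsilon_2$. We give two faster algorithms with the same output guarantee. The first is quantum. It lowers this factor to $k^{D+1/2}/\epsilon_2$ for every batch size and makes no assignment error. The second is classical and deterministic, and its worst-case time per inserted or deleted example is polynomial in $k$ and $D$. For small batches this is an exponential improvement in the depth. It can also return exact centroids and leaf labels. We prove unconditional lower bounds that match the first algorithm among methods that rebuild from the stored data, and the second, for small batches, among methods that store the tree explicitly.

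## 1 Introduction

A model deployed on a growing dataset has to be refitted as new examples arrive. Decision trees are a common choice in this setting because their predictions are easy to inspect. Refitting a tree in the usual way reads all $N$ examples, even when only $N_{\rm new}\ll N$ of them are new.

Kumar, Yalovetzky, Li, Minssen and Pistoia [1] addressed this with Des-q. The algorithm weights the $d$ features by their correlation with the label and splits every node by $K$ iterations of weighted $k$-means, down to depth $D$. Their main result [1, Theorem 6.1] bounds the retraining time by

$$
\tilde O\Big(N_{\rm new}d+\frac{d\eta}{\epsilon}+KDd\,\frac{k^{2D+1/2}\,\eta_1^2}{\epsilon_1^2\,\epsilon_2}\Big).\tag{1}
$$

Here $\epsilon,\epsilon_1,\epsilon_2$ are the errors in the weights, assignments and centroids, and $\eta,\eta_1$ are data parameters. This bound is polylogarithmic in $N$ only for shallow trees. For a binary tree with $\sqrt N$ leaves it already exceeds $N$. We therefore ask: *can the guarantee of Des-q be met in polylogarithmic time per new example when the tree has polynomially many leaves?*

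We show that it can, by a deterministic classical algorithm that we call Lazy-Des. For large batches we give a quantum algorithm, Level-Des, which improves the last term of (1) by a factor of at least $k^D$.

Section 2 discusses earlier work, Section 3 explains the ideas and Section 4 states the main theorem. Sections 5 and 6 analyse the two algorithms, Section 7 gives the lower bounds and Section 8 concludes. Imported results and the longer proofs are in the appendices.

### 1.1 Terminology and output guarantee

1. **Data.** A dataset $S$ has at most $N$ examples $(x,y)$, each with its own identifier. As in [1], entries are bounded. We scale so that $y\in[-1,1]$ and $x\in\mathcal B=\{x\in[-1,1]^d:\|x\|_2^2\le\eta_1\}$, where $\eta_1\ge1$. An *update* inserts or deletes one example. A *batch* has at most $N_{\rm new}$ updates.

2. **Weights.** The vector $r(S)$ lists the Pearson correlations of the features with the label. An estimate $\bar r$ gives weights $w_l=|\bar r_l|/\|\bar r\|_2$. Undefined ratios are set to $0$. After each batch, every feature and the label have variance at least $1/\eta$. This $\eta$ agrees with that of [1] up to a constant when the labels have mean square $\Omega(1)$.

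3. **Scores.** The score $\mathrm{sc}(x,c)$ is either $\sum_l w_lx_lc_l$ or $-\frac12\sum_lw_l(x_l-c_l)^2$. Both assignment rules occur in [1], and our results hold for each.

4. **Nodes.** Nodes are words $v$ over $[k]$ of length $|v|\le D$, with $k\ge2$. Each internal node has prescribed initial centroids, or *seeds*, $c^0_{v,1},\dots,c^0_{v,k}\in\mathcal B$, available in time $O(kd)$.

5. **Cost.** Arithmetic on stored numbers is exact and has unit cost. As in [1], quantum algorithms can read classical memory in superposition in polylogarithmic time. The notation $\tilde O$ hides polylogarithmic factors in $N$, in the other parameters, and in the inverse of the failure probability $\Delta$.

We take $\epsilon,\epsilon_2\le1$ and $\epsilon_1\le\sqrt{\eta_1}$; no weighted inner product exceeds $\sqrt{\eta_1}$. Fix a constant $\beta\in(0,1]$.

**Definition 1.1.** A *run* on $S$ consists of a vector $\bar r$, a label for each leaf, sets $S_v$ with $S_{\rm root}=S$, and, at each internal node $v$:

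- centroids $c^t_{v,j}\in[-1,1]^d$ for $1\le t\le K$;
- partitions $S_v=C^t_{v,1}\sqcup\dots\sqcup C^t_{v,k}$ for $0\le t\le K$, with $S_{vj}=C^K_{v,j}$.

A cluster $C^t_{v,j}$ is *large* if its size is at least $\beta\max\{|S_v|/k,\ |S|/k^{|v|+1}\}$. The run is *$(\epsilon,\epsilon_1,\epsilon_2)$-valid* if:

- **(W)** $\|\bar r-r(S)\|_\infty\le\epsilon$.
- **(A)** Every $x\in C^t_{v,j}$ has $\mathrm{sc}(x,c^t_{v,j})\ge\max_i\mathrm{sc}(x,c^t_{v,i})-2\epsilon_1$.
- **(M)** If $t<K$ and $C^t_{v,j}$ is large, then $\|c^{t+1}_{v,j}-\mathrm{mean}(C^t_{v,j})\|_\infty\le\epsilon_2$.
- **(L)** The label of each large leaf is within $\epsilon_2$ of the mean label of its examples.

A *valid tree* consists of the weights, final centroids and leaf labels of a valid run.

These conditions collect the guarantees of Theorems 5.2 and 5.4–5.7 of [1], with the label error set equal to $\epsilon_2$. Children partition their parent, as in Algorithm 1 and the inference procedure of [1]. For classification, the leaf label is thresholded at $1/2$.

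The analysis in [1] assumes that all clusters are large. Accordingly, we call $S$ *well-clusterable* if every cluster of every valid run is large. On such data the definition exempts no cluster. Our running times hold without this assumption.

## 2 Related work

Des-q builds on the $q$-means algorithm of Kerenidis et al. [3]. QC-Forest [2] extends Des-q to random forests and keeps its exponential dependence on $D$. It also maintains the feature weights exactly by running sums, an observation that we reuse.

Cornelissen et al. [4] and Chen et al. [5] give faster quantum and classical algorithms for a single $k$-means iteration. One could apply these node by node. The quantum versions then need amplitude amplification to isolate each node, which leads to a cost of $k^{3D/2+O(1)}/\epsilon_2$. The classical versions lead to $k^{D+O(1)}/\epsilon_2^2$. Every such method writes out all $k^D$ leaves after each batch.

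Partial rebuilding is a classical technique [8]. Bressan, Damay and Sozio [6] applied it to greedy decision trees with amortized guarantees. Bressan and Sozio [7] obtained worst-case guarantees for binary trees by rebuilding in the background at every node. Their paper is the closest precedent for Lazy-Des, and we use its architecture. For $k=2$ and fixed weights, their theorem combined with our Lemma 6.1 would give a bound similar to our $1/\epsilon_2$ bound. We add the connection to Des-q, multiway splits, global weights, exact centroids and a short catch-up argument. Storing the iterates of $k$-means for reuse after an update appears in work of Ginart et al. [9] on data deletion.

Level-Des uses Jordan's gradient method [10], as adapted to mean estimation by van Apeldoorn [11] and by Cornelissen, Hamoudi and Jerbi [12]. The truncation step in our proof comes from [12]. Applied to a whole level, that estimator makes about $k^D/\epsilon_2$ queries, but its direct implementation spends about $k^Dd$ gates per query [4, Fact 4]. We remove this overhead with the parallel lookup circuit of Beals et al. [13].

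## 3 Motivation of our method

The output of $k$-means is unstable: one new example can change all later iterations. Definition 1.1, however, constrains each iteration only relative to the one before it, and this property is stable.

Suppose we freeze all the assignment rules of a node, and then a small fraction of its examples changes. The mean of each large cluster moves only slightly. The next iteration still uses its frozen rule, so the movement does not propagate. We may keep the old centroids and count the movement as centroid error. Alternatively, we may report the new exact means and count it as assignment error. Either way, a node needs rebuilding only after a number of updates proportional to its size, and those updates can pay for the work.

When a batch is large enough to justify rebuilding everything, a different saving applies. Each example belongs to just one cluster on a level, so a single quantum estimation can serve all the clusters on that level.

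## 4 Summary of results

**Theorem 4.1 (Main theorem).** Let $\rho=\max\{\epsilon_2,\ \epsilon_1/(2\sqrt{\eta_1})\}>0$. After every batch, an $(\epsilon,\epsilon_1,\epsilon_2)$-valid tree for the whole current dataset can be produced in worst-case time

$$
\tilde O\left(N_{\rm new}d+KDd\cdot\min\left\{\frac{k^{D+1/2}\sqrt{\eta_1}}{\epsilon_2},\ \ N_{\rm new}\Big(\frac{k^2D^2}{\rho}+\frac{k\eta}{\epsilon}\Big)\right\}\right).
$$

1. The first bound is attained by the quantum algorithm Level-Des. With probability at least $1-\Delta$, its tree is $(0,0,\epsilon_2)$-valid.
2. The second bound is attained by the deterministic classical algorithm Lazy-Des, after an initial construction in time $\tilde O(NKkDd)$. Its tree is $(\epsilon,0,\epsilon_2)$-valid if $\rho=\epsilon_2$, and $(\epsilon,\epsilon_1,0)$-valid otherwise. Its leaf labels are always exact.

*Proof.* Apply Theorem 5.2 or Theorem 6.1, whichever gives the smaller bound. ∎

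The first bound removes the middle term of (1) and divides the last by $k^D\eta_1^{3/2}/\epsilon_1^2\ge k^D$. The second has no exponential dependence on $D$ and stays finite when $\epsilon_2=0$. The table shows the time beyond loading, with $d$, $K$, $k$, $\eta$, $\eta_1$ and $\epsilon$ held constant.

| Algorithm | Model | Time per batch, up to logarithms |
|---|---|---|
| Des-q [1] | quantum | $Dk^{2D}/(\epsilon_1^2\epsilon_2)$ |
| Level-Des | quantum | $Dk^{D}/\epsilon_2$ |
| Lazy-Des | deterministic | $N_{\rm new}D^3/(\epsilon_1+\epsilon_2)$ |

### 4.1 Level-Des for tree construction

> **Algorithm 1** (one batch).
> 1. Load the batch and update the exact weights.
> 2. For each depth $\ell=0,\dots,D-1$, repeat $K$ times: estimate the sizes and sums of all $k^{\ell+1}$ clusters together, and divide to obtain new centroids.
> 3. Estimate all leaf labels together.

### 4.2 Lazy-Des for tree retraining

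> **Algorithm 2** (one update).
> 1. Send the update down the tree by the frozen rules, logging it at each node it reaches.
> 2. Visit these nodes from the top down. At each node $v$:
>    - If $v$ has no background job, start one that rebuilds its subtree.
>    - Run the job for $2A_{|v|}$ steps, with $A_\ell$ defined in (2).
>    - If the job has caught up with the log of $v$, install the new subtree, discard the old one and its jobs, and stop.

## 5 Tree construction with Level-Des

### 5.1 Data loading and feature weights

We keep the examples in an array in quantum-accessible memory. A deletion moves the last example into the gap. Following [2], we maintain the sums of $x_l$, $x_l^2$, $x_ly$, $y$ and $y^2$, which determine $r(S)$. A batch costs $\tilde O(N_{\rm new}d)$.

### 5.2 Estimating all clusters of a level

**Theorem 5.1.** Let $L\ge2$ and $0<\delta\le1/L$. Let $g:[n]\to[L]$ and $z:[n]\to\mathbb R^q$ satisfy $\|z(i)\|_2\le1$. Suppose $g(i)$ and $z(i)$ can be computed by a bounded-error quantum algorithm in time $T\ge q$. Then all $L$ vectors

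$$\mu_a=\frac1n\sum_{i:\,g(i)=a}z(i)$$

can be estimated to $\ell_\infty$ error $\delta$, with probability at least $1-\Delta$, in time $\tilde O(T/\delta)$.

The proof is in Appendix B. It uses ordinary gates and read access to classical memory. It needs no random-access gate on quantum memory.

### 5.3 Tree growth and leaf labels

**Theorem 5.2.** With probability at least $1-\Delta$, Level-Des outputs a $(0,0,\epsilon_2)$-valid tree in time

$$\tilde O\big(N_{\rm new}d+KDk^{D+1/2}d\sqrt{\eta_1}/\epsilon_2\big).$$

*Proof.* Consider depth $\ell$ and iteration $t<K$. The final centroids of all shallower nodes, and the centroids $c^t_{v,j}$ with $|v|=\ell$, are in classical memory. Put $L=k^{\ell+1}$. Let $g(i)$ be the pair $(v,j)$ that example $i$ reaches by always taking the highest score, with ties broken by index.

Each choice costs $\tilde O(\sqrt k\,d)$ by Fact A.1, so we may take $T=\tilde O(D\sqrt k\,d)$. Apply Theorem 5.1 with

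$$z(i)=\frac{(x_i,1)}{\sqrt{\eta_1+1}},\qquad \delta=\frac{\xi}{\sqrt{\eta_1+1}},\qquad \xi=\frac{\beta\epsilon_2}{4L}.$$

Take a cluster with mean $c$ that holds a fraction $p$ of $S$. After rescaling, we obtain $\hat p$ and $\hat s$ with $|\hat p-p|\le\xi$ and $\|\hat s-pc\|_\infty\le\xi$. If the cluster is large, then $p\ge\beta/L$ and $\hat p\ge3p/4$. Therefore

$$\|\hat s/\hat p-c\|_\infty=\frac{\|\hat s-\hat p\,c\|_\infty}{\hat p}\le\frac{2\xi}{\hat p}\le\epsilon_2.$$

The new centroid is $\hat s/\hat p$ clipped to $[-1,1]^d$, or the old centroid if $\hat p\le0$. This gives (M). Conditions (W) and (A) hold with no error. One more call, with $L=k^D$ and $y_i$ in place of $x_i$, gives (L).

We allow each call failure probability $\Delta/(KD+1)$. A call at depth $\ell$ costs $\tilde O(Dk^{\ell+3/2}d\sqrt{\eta_1}/\epsilon_2)$, which also covers storing the centroids. Summing over the $K$ iterations and the geometric series in $\ell\le D-1$ gives the bound. ∎

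## 6 Retraining with Lazy-Des

**Theorem 6.1.** Let $\rho,\epsilon\in(0,1]$. Lazy-Des handles each update deterministically in worst-case time

$$O\Big((Kkd+\log N)\,D\,\Big(\frac{kD^2}{\rho}+\frac\eta\epsilon\Big)\Big).$$

After every batch it holds an $(\epsilon,0,\rho)$-valid tree and an $(\epsilon,2\sqrt{\eta_1}\rho,0)$-valid tree, both with exact leaf labels. The initial construction takes time $O(ND(Kkd+\log N))$.

### 6.1 Stability of means, scores and weights

**Lemma 6.1.**

(a) Let $P,Q$ be nonempty sets of examples with $|P\triangle Q|\le m$. The means over $P$ and $Q$ of any function with values in $[-1,1]$ differ by at most $2m/|Q|$.

(b) For $x,c,c'\in\mathcal B$, we have $|\mathrm{sc}(x,c)-\mathrm{sc}(x,c')|\le2\sqrt{\eta_1}\,\|c-c'\|_\infty$.

(c) Suppose all variances on $S$ are at least $1/\eta$ and $|B\triangle S|\le\epsilon|B|/(12\eta)$. Then $\|r(B)-r(S)\|_\infty\le\epsilon$.

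*Proof.* (a) Call the function $f$ and its means $\mu_P,\mu_Q$. Then

$$|Q|(\mu_Q-\mu_P)=\sum_{Q\setminus P}(f-\mu_P)-\sum_{P\setminus Q}(f-\mu_P).$$

There are at most $m$ terms, each of absolute value at most $2$.

(b) The difference is $\sum_lw_l(c_l-c'_l)u_l$, where $u=x$ for the first score and $u=x-(c+c')/2$ for the second. Apply Cauchy–Schwarz with $\|w\|_2\le1$ and $\|u\|_2\le2\sqrt{\eta_1}$.

(c) By (a), first and second moments differ by at most $\epsilon/(6\eta)$. Variances and covariances therefore differ by at most $\epsilon/(2\eta)$. Fix a feature, and let $\pi_B,\pi_S$ be the product of its standard deviation with that of the label, on $B$ and on $S$. Each variance on $B$ is within a factor $1\pm\epsilon/2$ of its value on $S$, so $|\pi_B/\pi_S-1|\le\epsilon/2$. Since $\pi_S\ge1/\eta$,

$$|r_l(S)-r_l(B)|\le\frac{|\mathrm{cov}_S-\mathrm{cov}_B|}{\pi_S}+|r_l(B)|\,\Big|\frac{\pi_B}{\pi_S}-1\Big|\le\epsilon.\qquad∎$$

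### 6.2 Node records and basic operations

Each node $v$ stores its *base* $B_v$, the examples it held when it was built. It also stores an append-only *log* of the updates that have reached it since. Write $n_v=|B_v|$ and let $m_v$ be the length of the log. Applying the log to $B_v$ gives the current set $S_v$.

The remaining records are as follows.

- The root stores $\bar r=r(B_{\rm root})$, which fixes the weights for the whole tree.
- An internal node stores *frozen centroids* $a^t_{v,j}$ for $0\le t\le K$. They come from exact $k$-means iterations on $B_v$, started at the seeds. Ties are broken by index, and an empty cluster keeps its centroid.
- Let $C^t_{v,j}$ be the examples of $S_v$ whose best frozen centroid at step $t$ is $a^t_{v,j}$. The node stores the size and vector sum of each $C^t_{v,j}$. Child $vj$ holds $C^K_{v,j}$.
- A leaf stores its size and label sum.
- A node with empty base is a childless *stub*. It stands for a subtree whose centroids are the seeds and whose labels are zero.

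Put $H=D+1$, and let $\tau$ be a sufficiently large constant multiple of $Kkd+\log N$. Building a subtree from $n\ge1$ examples takes at most $\tau Hn$ steps. We use two operations.

**Push** sends an update down a subtree by the rules $a^K_{v,j}$ until it reaches a leaf or stub. It updates the logs, sizes and sums along the way. It takes at most $\tau H$ steps.

**Refresh** applies the first $m\ge1$ log entries of $v$ to $B_v$, by sorting identifiers, and builds a new subtree from the result. It recomputes the weights only if $v$ is the root of the whole tree. It takes at most $\tau H(n_v+m)$ steps.

### 6.3 Rebuilding in the background

Define

$$
\theta_1=\dots=\theta_D=\theta=\frac{\beta\rho}{8k},\qquad
\theta_0=\min\Big\{\theta,\frac{\epsilon}{24\eta}\Big\},\qquad
A_\ell=3\tau H\sum_{i=\ell}^D\frac1{\theta_i}.\tag{2}
$$

A subtree is *tidy* if each of its nodes $u$ has $m_u\le\theta_{|u|}n_u$. To *replay* an update on a tidy subtree, we Push it. If some node on its path now violates the inequality, we Refresh the highest such node using its whole log. The result is again tidy.

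**Lemma 6.2.** Replaying $q$ updates on a newly built subtree rooted at depth $\ell$ takes at most $qA_\ell$ steps.

*Proof.* A Refresh at a node $u$ of depth $i$ has $m_u>\theta_in_u$, so it costs at most $2\tau Hm_u/\theta_i$. Charge $2\tau H/\theta_i$ to each entry in the log of $u$. These entries are then discarded, so none is charged twice. Each update creates at most one entry per depth. Including its Push, it therefore pays at most $\tau H+2\tau H\sum_{i\ge\ell}1/\theta_i\le A_\ell$. ∎

We can now specify the jobs in Algorithm 2. Call the tree in use *live*. A job at a live node $v$ first Refreshes $v$ into a private copy, using the log as it stood when the job began. It then replays the later log entries of $v$ on that copy, in order. It finishes as soon as no entry remains. At that moment the copy is tidy and holds exactly $S_v$. Private copies have no jobs of their own.

**Lemma 6.3.** After every update, every live node satisfies $m_v\le2\theta_{|v|}n_v$.

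*Proof.* Let $\ell=|v|$. When $v$ becomes live, it is part of a tidy subtree. Its log then has some length $m\le\theta_\ell n_v$, and it has no job.

Suppose $v$ is still live after $q\ge1$ further updates have reached it. The first of these started its job. Each of them gave the job $2A_\ell$ steps, because the loop in Algorithm 2 stops above $v$ only when $v$ is discarded. The job is unfinished, and its work so far consists of one Refresh and at most $q-1$ replays. By Lemma 6.2,

$$2qA_\ell\le\tau H(n_v+m+1)+(q-1)A_\ell\le2\tau Hn_v+qA_\ell .$$

Thus $q\le2\tau Hn_v/A_\ell\le\theta_\ell n_v$, and $m_v=m+q\le2\theta_\ell n_v$. ∎

In particular, a stub is replaced during the first update that reaches it.

### 6.4 Validity and time complexity

*Proof of Theorem 6.1.* An update takes

$$O\Big(\tau H+\sum_\ell A_\ell\Big)=O\big(\tau H(1/\theta_0+H^2/\theta)\big)$$

steps, which is the stated bound. Lemmas 6.3 and 6.1(c) give (W). The stored label sums give (L) with no error. Live stubs hold no examples, so they impose no conditions.

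Let $v$ be any other internal node. Lemma 6.3 gives $|S_v|\ge n_v/2$, and hence

$$m_v\le4\theta|S_v|=\frac{\beta\rho|S_v|}{2k}.$$

Call $C=C^t_{v,j}$ *heavy* if $|C|\ge\beta|S_v|/k$. Every large cluster is heavy. Suppose $C$ is heavy and $t<K$, and let $C'$ be the part of $B_v$ selected by the same frozen rule. Then $|C\triangle C'|\le m_v\le\rho|C|/2$. So $C'$ is nonempty and $a^{t+1}_{v,j}=\mathrm{mean}(C')$. Lemma 6.1(a) yields

$$\|a^{t+1}_{v,j}-\mathrm{mean}(C^t_{v,j})\|_\infty\le\rho.\tag{3}$$

For the first tree, take $c^t_{v,j}=a^t_{v,j}$. Then (A) holds with no error, and (3) is (M).

For the second tree, take $c^{t+1}_{v,j}=\mathrm{mean}(C^t_{v,j})$ for heavy clusters, and $c^{t+1}_{v,j}=a^{t+1}_{v,j}$ otherwise. Now (M) holds with no error. All these centroids lie in the convex set $\mathcal B$. By (3) and Lemma 6.1(b), each score is within $2\sqrt{\eta_1}\rho$ of the corresponding frozen score. The partitions maximize the frozen scores, so (A) holds with $\epsilon_1=2\sqrt{\eta_1}\rho$.

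The final centroids of the second tree change only along the path of a Push. They can therefore be stored explicitly within the same time bound. ∎

**Remark (exact weights).** If $\|r(S)\|_2\ge r_0>0$ after each batch, the weights can be exact too. Use $\rho=\epsilon_1/(2\sqrt{\eta_1})$ and $\epsilon=\epsilon_1r_0/(4\sqrt{d\eta_1})$, and report the second tree with the exact weights $w'$ from Section 5.1. Then $\|w-w'\|_2\le2\sqrt d\,\epsilon/r_0$. Each score changes by at most $2\sqrt{\eta_1}\|w-w'\|_2\le\epsilon_1$, so the tree is $(0,2\epsilon_1,0)$-valid.

## 7 Lower bounds

Call an algorithm *explicit* if, after each batch, every centroid of its tree occupies $d$ consecutive words of classical memory, with distinct centroids in disjoint arrays. Call it *memoryless* if its only information from before the current batch is the stored examples and their first and second moments. The examples may be stored in the KP-trees of [1], which hold signs and partial sums of squares.

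On well-clusterable data, Des-q and both of our algorithms are explicit. Des-q and Level-Des are also memoryless.

**Theorem 7.1.** Let $k=2$, $K=1$ and $\beta=1/2$. Let $D$ be sufficiently large, and let $\epsilon,\epsilon_1,\epsilon_2\le D^{-16}$ with $\epsilon_1+\epsilon_2>0$. Consider classical or quantum algorithms that return a valid tree with probability at least $2/3$. The following bounds hold already for insertion-only, well-clusterable inputs with $d=O(D^2)$ and $\eta=2$.

(a) An explicit algorithm with polynomial initial construction time needs worst-case time per batch

$$\Omega\Big(\min\Big\{2^D,\ \frac{N_{\rm new}}{D^{15}(\epsilon_1+\epsilon_2)}\Big\}\Big).$$

(b) If $\epsilon_2>0$, a memoryless algorithm needs $\Omega(2^D/\epsilon_2)$ queries to the data, even when $N_{\rm new}=1$.

The proof is in Appendix C. In these instances $D\le\log_2N$. Taking $\epsilon=D^{-16}$, part (a) matches Lazy-Des up to a factor polylogarithmic in $N$ whenever $N_{\rm new}\le(\epsilon_1+\epsilon_2)2^D$. Part (b) matches Level-Des in the same sense.

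**Limitations.** The lower bounds use prescribed seeds, and they do not settle the polynomial factors in $d$, $K$, $k$ and $D$. For larger batches and algorithms with auxiliary memory, a gap of up to $1/\epsilon_2$ remains. Level-Des uses $k^D$ quantum workspaces at once. The initial construction of Lazy-Des costs one exact classical training, which is a factor $KkD$ more than loading the data. We report no experiments.

## 8 Conclusion

The exponential dependence on depth in Des-q comes from rebuilding the whole tree after every batch. For algorithms that do rebuild, the correct dependence is linear in the number of leaves, and Level-Des attains it. An algorithm that keeps its intermediate work needs only polynomial time in the depth per example, and it needs neither a quantum computer nor randomness. It remains open whether auxiliary memory can also remove the factor $1/\epsilon_2$ for large batches.

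## References

1. N. Kumar, R. Yalovetzky, C. Li, P. Minssen, M. Pistoia. Des-q: a quantum algorithm to provably speedup retraining of decision trees. arXiv:2309.09976.
2. R. Yalovetzky, N. Kumar, C. Li, M. Pistoia. QC-Forest: a classical-quantum algorithm to provably speedup retraining of random forest. arXiv:2406.12008.
3. I. Kerenidis, J. Landman, A. Luongo, A. Prakash. q-means: a quantum algorithm for unsupervised machine learning. NeurIPS 2019.
4. A. Cornelissen, J. F. Doriguello, A. Luongo, E. Tang. Do you know what q-means? arXiv:2308.09701.
5. T. Chen et al. Provably faster randomized and quantum algorithms for k-means clustering via uniform sampling. arXiv:2504.20982.
6. M. Bressan, G. Damay, M. Sozio. Fully-dynamic decision trees. arXiv:2212.00778.
7. M. Bressan, M. Sozio. Fully-dynamic approximate decision trees with worst-case update time guarantees. arXiv:2302.03994.
8. M. H. Overmars. *The Design of Dynamic Data Structures.* Springer, 1983.
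9. A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: data deletion in machine learning. NeurIPS 2019.
10. S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett. 95, 050501, 2005.
11. J. van Apeldoorn. Quantum probability oracles & multidimensional amplitude estimation. TQC 2021.
12. A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. arXiv:2111.09787.
13. R. Beals et al. Efficient distributed quantum computing. arXiv:1207.2307.
14. C. Dürr, P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.
15. G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305, 2002.
16. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
17. R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. J. ACM 48, 2001.

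## A Ingredients

**Fact A.1 (Maximum finding [14]).** The largest of $k$ distinct values can be found with bounded error using $\tilde O(\sqrt k)$ evaluations and gates.

**Fact A.2 (Phase estimation [15]).** Apply the inverse Fourier transform to $M^{-1/2}\sum_{j=0}^{M-1}e^{2\pi ij\phi}|j\rangle$ and measure. With probability at least $5/6$, the outcome $b$ has $b/M$ within $4/M$ of $\phi$ modulo $1$.

**Fact A.3 (Hamiltonian simulation [16]).** Let $V$ be a unitary with $(\langle0|\otimes I)V(|0\rangle\otimes I)=F$, where $F$ is Hermitian and the first register is a workspace. For $0<t\le1$ and $0<\xi<1/2$, there is a circuit whose corresponding block is within $\xi$ of $e^{itF}$. It makes $O(\log(1/\xi))$ possibly controlled calls to $V$ and $V^\dagger$. Its other gates act only on the workspace and $O(1)$ extra qubits, and their number per call is linear in the workspace size.

**Fact A.4 (Parallel lookup [13, Theorem 5]).** Given $L$ quantum registers $u_1,\dots,u_L$ of $s$ qubits each, the $L$ lookups $|a_j\rangle|b_j\rangle\mapsto|a_j\rangle|b_j\oplus u_{a_j}\rangle$, for $j\in[L]$, can be performed together with $\tilde O(Ls)$ gates.

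**Fact A.5 (Parity [17]).** Computing the parity of $n$ bits with bounded error takes $\Omega(n)$ quantum queries.

## B Proof of Theorem 5.1

**The target state.** Let $M$ be the power of two in $[16/\delta,32/\delta)$. Prepare a uniform superposition over $u=(u_1,\dots,u_L)$. Each block $u_a$ has $q$ coordinates, taken from the symmetric grid $\{(j+\frac12)/M-\frac12:0\le j<M\}$. Put

$$h(u,i)=\langle u_{g(i)},z(i)\rangle,\qquad f(u)=\mathbb E_i\,h(u,i)=\sum_a\langle u_a,\mu_a\rangle .$$

Applying the phase $e^{i\pi Mf(u)/2}$ produces a product state. Up to a global phase, the factor for coordinate $(a,l)$ is the state in Fact A.2 with $\phi=\mu_{a,l}/4\in[-\frac14,\frac14]$. We can therefore recover each $\mu_{a,l}$ within $16/M\le\delta$ with probability at least $5/6$.

It suffices to prepare this state within norm distance $1/12$. Each coordinate is then correct with probability at least $3/4$, and coordinatewise medians over $O(\log(Lq/\Delta))$ repetitions prove the theorem.

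**Truncation.** Let $\Lambda=\sqrt{\ln(40M\sqrt q)}$. Let $\tilde h$ be $h$ clipped to $[-\Lambda,\Lambda]$, and put $\tilde f=\mathbb E_i\tilde h$. For each $i$, Hoeffding's inequality gives $\Pr_u[|h(u,i)|>\Lambda]\le2e^{-2\Lambda^2}$. Also $|h|\le\sqrt q/2$. By Jensen's inequality,

$$\mathbb E_u(f-\tilde f)^2\le\mathbb E_{u,i}(h-\tilde h)^2\le q\,e^{-2\Lambda^2}.$$

Replacing $f$ by $\tilde f$ therefore changes the state by at most $(\pi M/2)\sqrt q\,e^{-\Lambda^2}=\pi/80<1/24$.

**Block encoding.** Define a circuit $V$ by the following steps.

1. Prepare the uniform superposition over $i$, and compute $g(i)$ and $z(i)$.
2. Look up $u_{g(i)}$ and compute $\tilde h(u,i)$.
3. Rotate one qubit so that its amplitude on $|0\rangle$ is $\tilde h(u,i)/\Lambda$.
4. Undo steps 2 and 1.

The block of $V$ with zero workspace is $F=\sum_u(\tilde f(u)/\Lambda)|u\rangle\langle u|$. The circuit touches the register $u$ only through two lookups, and the rest of it costs $\tilde O(T)$. To control $V$, it is enough to control step 3.

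We must apply $e^{i\pi M\Lambda F/2}$. Write $\pi M\Lambda/2=Lbt$, where $b=\lceil\pi M\Lambda/(2L)\rceil$ and $t\le1$. Let $W$ be the circuit for $e^{itF}$ from Fact A.3. Since $W$ is unitary and its block is within $\xi$ of a unitary, every unit vector $|\varphi\rangle$ satisfies

$$\big\|W|0\rangle|\varphi\rangle-|0\rangle e^{itF}|\varphi\rangle\big\|\le\sqrt{2\xi}.$$

Take $L$ separate workspaces and apply $W$ exactly $b$ times with each. Choose $\xi$ so that $Lb\sqrt{2\xi}\le1/48$.

The bounded-error computation of $g$ and $z$ is made coherent by repetition, copying the majority answer and uncomputing. Logarithmically many repetitions and bits of rotation precision keep the total further error below $1/48$. Together with truncation, the error is at most $1/12$.

**Sharing the lookups.** Every gate in this stage preserves the computational basis of $u$. For fixed $u$, the $L$ sequences act on disjoint workspaces. Interleaving them therefore does not change the overall unitary.

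Run the sequences in lockstep. Their lookups then occur $L$ at a time, and Fact A.4 performs each such group with $\tilde O(Lq)$ gates. Counting all gates sequentially, the time is

$$\tilde O\big(b(LT+Lq)\big)=\tilde O\big((M+L)T\big)=\tilde O(T/\delta).$$

This also covers preparing and measuring $u$, which cost $\tilde O(Lq)$. ∎

## C Proof of Theorem 7.1

Take $\mathcal B=[-1,1]^d$, so that $\eta_1=d$. We use two observations.

*Weights.* Suppose every feature has covariance at least $1/(2d)$ with the label. Standard deviations are at most $1$, and $\epsilon\le1/(4d)$ in both constructions. So (W) gives $1/(4d)\le\bar r_l\le2$, and hence

$$w_l\ge w_0:=\frac1{8d^{3/2}}.$$

*Forced assignments.* Let $c$ and $u$ have disjoint supports, with $c\pm u\in\mathcal B$. For either score,

$$\mathrm{sc}(x,c+u)-\mathrm{sc}(x,c-u)=2\sum_lw_lx_lu_l.$$

Suppose the two centroids in use are within $\kappa$ of $c\pm u$ in $\ell_\infty$. By Lemma 6.1(b), condition (A) forces $x$ to the side given by the sign of this sum whenever

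$$\Big|\sum_lw_lx_lu_l\Big|>\epsilon_1+2\sqrt d\,\kappa.\tag{4}$$

### C.1 Explicit algorithms

Set

$$m=D^2,\qquad d=D+m,\qquad G=2^{D-1},\qquad R=d^4,$$

$$E=2\sqrt d\,(\epsilon_1+\epsilon_2),\qquad\gamma=2E/w_0,\qquad J=\lceil3GR\gamma/w_0\rceil.$$

Then $J=O\big(1+D^{15}(\epsilon_1+\epsilon_2)G\big)$. For large $D$ we have $\gamma<1$ and $J\le G/2$.

**The input.** Write feature vectors as $(s,p,z)$, where $s\in\{\pm1\}^{D-1}$ names a *group*, $p\in[-1,1]$ and $z\in[-1,1]^m$. For each group $s$ and each sign $\sigma$, the initial dataset contains:

- *ballast*: $R$ copies each of $(s,\sigma,\mathbf 1)$ and $(s,\sigma,-\mathbf 1)$, labelled by the average of their $d$ coordinates;
- *probes*: the $2m$ examples $(s,\sigma\gamma,\pm e_l)$ for $l\in[m]$, labelled $0$.

The seeds are the two opposite unit vectors along $p$ at the root, and along $s_\ell$ at depth $\ell\ge1$.

Now draw $\zeta\in\{\pm1\}^m$ uniformly. For $J$ distinct pairs $\{s,-s\}$, insert the four examples $(\pm s,1,\zeta)$ and $(\pm s,-1,-\zeta)$, labelled $0$. This takes $\lceil4J/N_{\rm new}\rceil$ batches.

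**The data stay well-clusterable.** At all times, a group has $4R$ ballast examples and at most $4m+2$ others. On the ballast alone, each feature has variance $1$ and covariance at least $1/d$ with the label. The label has variance at least $(m/d)^2$. By Lemma 6.1(a), the other examples change these quantities by $O(d^{-3})$. Thus $\eta=2$ is admissible and $w_l\ge w_0$.

Consider any valid run. At the root, the seeds force the examples with $|p|=1$ to split by the sign of $p$. Both clusters are large, and their means are within $O(d^{-3})$ of the seeds. Apply (4) with $\kappa=O(d^{-3})$. Its right side is $O(d^{-5/2})<w_0$, so the final assignment splits these examples in the same way.

Inductively, a node at depth $\ell\ge1$ holds the ballast with a given sign $\sigma$ and prefix $s_1,\dots,s_{\ell-1}$, together with some other examples having that prefix. Its seeds force a split by $s_\ell$ into two large clusters. Their means are within $O(d^{-3})$ of $c\pm u$. Here $u$ is the unit vector along $s_\ell$, and $c$ is supported on $p,s_1,\dots,s_{\ell-1}$. By (4), the final assignment also splits by $s_\ell$.

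Every cluster at a node of depth $\ell$ therefore holds a fraction $(1+o(1))2^{-\ell-1}$ of the data, and is large.

**The final tree encodes $\zeta$.** After the last batch, we have $w_0\gamma>E$, so the root seeds split every example by the sign of $p$. The two means are exactly $\pm(0,\bar p,\lambda\zeta)$, where $0<\bar p\le1$ and

$$\lambda=\frac{2J}{G(2R+2m)+2J}\ge\frac{2J}{3GR}\ge\frac{2\gamma}{w_0}.$$

For a probe with $z=\pm e_l$, the sum in (4) has the sign of $\pm\zeta_l$. Its absolute value is at least $\lambda w_0-\gamma\ge\gamma>E$. By (4) with $\kappa=\epsilon_2$, the positive child of the root receives exactly the probes with $z=\zeta_le_l$.

Each of the $G$ leaves below this child has at most $3R$ examples, and their $z$-parts sum to $2\zeta$ or $3\zeta$. Since $\epsilon_2<2/(3R)$, the $z$-part of the leaf's centroid has sign pattern $\zeta$. Its $s$-part is within $\epsilon_2$ of its group $s$. So these $G$ centroids are distinct, and each has a nonzero first coordinate.

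**Counting writes.** Suppose the initial construction takes $T_0$ steps, starting from blank memory. It leaves at most $T_0$ arrays of $d$ consecutive words whose first word is nonzero. Each of these is compatible with at most one $\zeta$.

Since $T_0$ is polynomial in $N=O(2^Dd^4)$, some such array is compatible with the chosen $\zeta$ with probability at most $T_0/2^{D^2}=o(1)$. Otherwise, each of the $G$ centroids needs at least one write during the batches. With probability above $1/2$, some batch therefore takes at least $G/\lceil4J/N_{\rm new}\rceil$ steps. Substituting the bound on $J$ proves (a).

### C.2 Memoryless algorithms

Now let $d=D$ and $R=\lfloor1/(3\epsilon_2)\rfloor$. Take unknown signs $h(s_3,\dots,s_D,i)$ for $i\in[R]$. For each $s\in\{\pm1\}^D$, the dataset has $2R$ examples with feature vector $s$:

- $R$ of them have label $\frac1D\sum_ls_l$;
- the others have labels $s_1s_2\,h(s_3,\dots,s_D,i)$, for $i\in[R]$.

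The last batch inserts one example of the first kind.

Summing over $s_1$ and $s_2$ shows that the first and second moments do not depend on $h$. The squared entries do not depend on $h$ either. A query to the stored data can therefore be simulated with $O(1)$ queries to $h$.

All variances are at least $1/2$, and every feature has covariance $1/(2D)$ with the label. At depth $\ell$, use the opposite unit vectors along $s_{\ell+1}$ as seeds. By (4) and induction, every split is by $s_{\ell+1}$. The data are thus well-clusterable, with one leaf for each $s$.

The possible mean labels of a leaf are at least $1/R>2\epsilon_2$ apart. A valid tree therefore reveals every sum $\sum_ih(s_3,\dots,s_D,i)$, and hence the parity of all $2^{D-2}R$ signs. Fact A.5 gives the bound $\Omega(2^D/\epsilon_2)$. ∎
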